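# Multiple Descent in Principal Component Regression: Sharp Bounds for Nearly Tied Weak Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Component Regression (PCR) is known to avoid the interpolation peak in latent factor models with white feature noise. We determine how far this extends to other noise covariances. We study Gaussian data with a fixed number $d$ of factors, spikes of order $n^a$, a bounded noise covariance, and statistically alike features whose number $p$ is proportional to the sample size $n$. With at most $d$ components, the risk as a function of $p/n$ has asymptotic variation at most $\lfloor 1/(2a)\rfloor\,d(d-1)/2$, in units of the signal variance. In particular, it is flat for $a>1/2$. The constant is optimal whenever $1/(2a)$ is not an integer, if variation is measured over these component numbers jointly. For each single number of components below $d$, its order is then optimal. For $a<1/2$ and enough factors, the risk can approximate any continuous curve between zero and the null risk. The examples use nearly tied factors, independently sampled features, and noise variances that differ by an arbitrarily small fixed percentage. Arbitrary curves also occur for optimally tuned PCR if the label noise variance is proportional to $n$.

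## 1. Introduction

The risk of least squares peaks when the number of features $p$ reaches the number of samples $n$, and then descends again (Belkin et al., 2019; Hastie et al., 2022). Regularization removes the small singular values behind this peak. It is tempting to conclude that a regularized method has a simple risk curve.

PCR regularizes by regressing on the leading $k$ principal components. Gedon, Ribeiro and Schön (2024) analyse it in a model with $d$ latent factors and white feature noise. They cover a well-chosen $k$, a misspecified $k<d$, and a shift of the latent variances at test time. They find no interpolation peak unless $k$ is much larger than $d$, and they see similar behaviour when features are subsampled uniformly from a genetics data set. More general covariances are left for future work.

Two factors already show what can change. Suppose the first is slightly weaker than the second but loads on slightly noisier features. The contribution of a factor to its eigenvalue grows with $p$, while the contribution of the noise does not. The first factor therefore leads for small $p$ and the second for large $p$. PCR with one component changes its regressor along the way, although all features come from the same distribution. We ask how often such changes can occur.

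Our analysis reduces PCR to an eigenvector problem for a $d\times d$ matrix polynomial in $n/p$. For spikes of order $n^a$, only the terms up to degree $s=\lfloor1/(2a)\rfloor$ are visible above sampling noise. Conversely, if $1/(2a)$ is not an integer, almost white noise can produce a generic polynomial of that degree.

For Gaussian data, fixed $d$ and the stationary feature sequences defined below, our main contribution is a *sharp bound on the variation of the risk*. It equals $s\,d(d-1)/2$ and has thresholds at $a=1/2,1/4,1/6,\dots$. Away from these thresholds, a single $k<d$ can give of order $sd^2$ swings between almost zero and almost the null risk. For $a<1/2$, we further obtain *approximations of arbitrary risk curves* with enough factors, and *peaks of arbitrary height at $p=n$* under latent shift.

These examples have $k<d$ and nearly tied factors. We show that, among $k\le d$, both conditions are necessary.

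## 2. Background and problem

Eigenvalues are listed in decreasing order, and $\operatorname{gap}(A)$ is the smallest distance between two eigenvalues of $A$. Norms are Euclidean or spectral unless marked otherwise. We fix $d\ge2$, $a\in(0,1]$ and an interval $\Gamma=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+$. Limits are taken as $n\to\infty$, with $p=\lfloor\gamma n\rfloor$ and $\gamma\in\Gamma$.

### 2.1. Data generating process

The samples are independent copies of
$$x=rWz+e,\qquad y=\theta^\top z+\nu,\qquad r^2=p\,n^{a-1}.$$
Here $W\in\mathbb R^{p\times d}$ has orthonormal columns, and $z\sim\mathcal N(0,\Lambda)$, $e\sim\mathcal N(0,C_0)$, $\nu\sim\mathcal N(0,\sigma^2)$ are independent. The feature signal-to-noise ratio has order $n^{a-1}$. Up to scaling, the model of Gedon et al. with a fixed ratio is the case $a=1$, $C_0=I$.

A curve in $p$ is informative only if later features resemble earlier ones. We require this in a weak form.

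**Definition 1.** A family of models indexed by $(n,p)$ is *stationary* if the following hold for large $n$.

1. $\Lambda,\theta,\sigma$ may depend on $n$ but not on $p$. Moreover, $\theta^\top\Lambda\theta=1$ and $\sigma^2/n\to\tau\in[0,\infty)$.
2. The eigenvalues of $\Lambda$ and $C_0$ lie in $[1/K,K]$ for a constant $K\geq 2$.
3. For each $j\ge1$ there is a symmetric $M_j$, depending on $n$ but not on $p$, with $\max_p\|W^\top C_0^jW-M_j\|=O(n^{-1/2}\log n)$.

Fixed label noise corresponds to $\tau=0$. All our examples belong to a narrower class that models uniform subsampling of features.

**Definition 2.** Let $\eta\in(0,1/2]$. An *$\eta$-pool family* satisfies conditions 1 and 2 and is generated as follows. For each $n$, take a finite list of pairs $(\ell,v)\in\mathbb R^d\times[1-\eta,1+\eta]$, with $\ell$ bounded uniformly in $n$ and $\ell\ell^\top$ averaging to $I$. Draw pairs $(\ell_j,v_j)$ independently and uniformly from the list. Let $\tilde W$ have rows $\ell_1^\top,\dots,\ell_p^\top$, and set
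$$W=\tilde W(\tilde W^\top\tilde W)^{-1/2},\qquad C_0=\operatorname{diag}(v_1,\dots,v_p).$$

By Hoeffding's inequality, a union bound over $p$ and the Borel–Cantelli lemma, almost every draw is stationary. The matrix $M_j$ is then the list average of $v^j\ell\ell^\top$. We condition on such a draw.

### 2.2. Matrix polynomial background

Let $\phi$ be a unit vector, and let $A$ be symmetric with simple spectrum and unit eigenvectors $\omega_1,\dots,\omega_d$. Define the *weights*, the discarded projector and the *tails* by
$$w_i(A)=(\omega_i^\top\phi)^2,\qquad \Pi_k(A)=\sum_{i>k}\omega_i\omega_i^\top,\qquad T_k(A)=\sum_{i>k}w_i(A).$$

All matrix polynomials in this paper have real symmetric coefficients. One of degree at most one is a *pencil*.

**Generic simplicity.** The real symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two (von Neumann & Wigner, 1929). Hence, adding a suitable arbitrarily small constant matrix to a polynomial $A(t)$ makes its spectrum simple for every real $t$.

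### 2.3. Problem formulation

**PCR model.** Let $X\in\mathbb R^{n\times p}$ and $\mathbf y$ be the training data, and let $X_k$ be the rank-$k$ truncated singular value decomposition of $X$. The estimator is $\hat\beta_k=X_k^+\mathbf y$.

**Risk.** With expectation over the training and test data, let
$$R_k(\gamma)=\mathbb E(y_0-\hat\beta_k^\top x_0)^2-\sigma^2,\qquad R_*(\gamma)=\min_{0\le k\le\min(n,p)}R_k(\gamma).$$
The null risk is $R_0=1$, and $R_*$ is the risk of optimally tuned PCR.

**Variation.** For a fixed grid $\gamma_0<\dots<\gamma_J$ in $\Gamma$, let
$$V_n=\sum_{j=1}^J\max_{0\le k\le d}|R_k(\gamma_j)-R_k(\gamma_{j-1})|.$$
A risk $R$ is *asymptotically flat* if $\sup_{\gamma,\gamma'\in\Gamma}|R(\gamma)-R(\gamma')|\to0$.

## 3. Analysis of in-distribution risk

### 3.1. Risk of PCR

Put $s=\lfloor1/(2a)\rfloor$ and $\phi=\Lambda^{1/2}\theta$. For a standard Gaussian matrix $G\in\mathbb R^{n\times d}$, let
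$$\Xi=\Lambda^{1/2}(G^\top G/n-I)\Lambda^{1/2}.$$
We show that every stationary family has a deterministic matrix polynomial $F_n$ of degree at most $s$ such that
$$R_k(\gamma)=\mathbb E\,T_k\big(F_n(n/p)+\Xi\big)+\tau k+o(1),\qquad 0\le k\le d,\tag{1}$$
uniformly on $\Gamma$. The first term is the squared bias and the second is the variance. The law of $\Xi$ does not involve $p$. Counting the zeros of a resultant then gives the following bound. All proofs are in Appendix A.

> **Theorem 1** (Variation of the risk). For every stationary family and every fixed grid,
> $$\limsup_{n\to\infty}V_n\le s\,\frac{d(d-1)}2 .$$
> The same bound holds for $\sum_j|R_*(\gamma_j)-R_*(\gamma_{j-1})|$. If $a>1/2$, then $R_0,\dots,R_d$ and $R_*$ are asymptotically flat.

The theorem allows correlated noise and needs no separation between the factors. It permits at most $s\,d(d-1)/(4h)$ peaks that rise and fall by $h$.

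**Matching examples.** Our lower bounds rest on a converse to (1).

> **Proposition 2** (Realization). Let $q\ge1$ satisfy $qa<1/2$. Let $A(t)$ be a $d\times d$ matrix polynomial of degree at most $q$, with simple spectrum whenever $1/t\in\Gamma$. For every unit vector $\phi$, every $\eta\in(0,1/2]$ and every $\tau\ge0$, there is an $\eta$-pool family with
> $$R_k(\gamma)\to T_k\big(A(1/\gamma)\big)+\tau k,\qquad 0\le k\le d,$$
> uniformly on $\Gamma$.

The family uses only $q+1$ noise levels. It remains to find polynomials along which $\phi$ passes between eigenvectors as often as possible.

> **Theorem 3** (Sharpness). Let $a<1/2$, with $1/(2a)$ not an integer. Let $\eta\in(0,1/2]$, $\varepsilon\in(0,1/2)$ and $\tau=0$.
>
> (a) There are an $\eta$-pool family and a grid with $\lim V_n\ge(1-2\varepsilon)\,s\,d(d-1)/2$.
>
> (b) For each $1\le k<d$, there are an $\eta$-pool family and a grid with $J\ge s\max\{1,d(d-2)/8\}$ on which $\lim R_k(\gamma_j)$ is alternately below $\varepsilon$ and above $1-\varepsilon$.

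By part (a), the constant in Theorem 1 cannot be lowered. Part (b) determines the number of full swings for a single $k$ within a factor of six, and within a factor tending to four as $d$ grows. This number is quadratic in $d$ even for $k=1$. If each factor could take the lead only once, it would be linear.

**Arbitrary curves.** Without a bound on $d$, the shape of the curve is unrestricted.

> **Theorem 4** (Every curve). Let $a<1/2$, $\eta\in(0,1/2]$ and $\varepsilon>0$, and let $g:\Gamma\to[0,1]$ be continuous.
>
> (a) For each $k_0\ge1$, there are $d>k_0$ and an $\eta$-pool family with $\tau=0$ such that $\limsup_n\sup_\Gamma|R_k-g|\le\varepsilon$ for all $1\le k\le k_0$.
>
> (b) There are $d$, $\tau>0$ and an $\eta$-pool family such that $\limsup_n\sup_\Gamma|R_*-g|\le\varepsilon$.

Thus $a=1/2$ separates a regime with only flat curves from one in which every continuous curve can be approximated. Part (b) requires $\tau>0$. Otherwise, keeping all $d$ factors costs nothing in the limit.

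### 3.2. Risk in baseline settings

The ingredients of our examples cannot be removed.

> **Proposition 5** (Flat cases). In every stationary family, $R_d\to\tau d$ uniformly on $\Gamma$. If $C_0=I$, or if $n^a\operatorname{gap}(\Lambda)\to\infty$, then $R_0,\dots,R_d$ and $R_*$ are asymptotically flat.

The white noise case agrees with the findings of Gedon et al. and also covers tied factors. Theorem 4 shows that it is unstable for $a<1/2$, since $\eta$ can be any small constant.

## 4. Analysis of covariate-shifted risk

As in Gedon et al., let the test factors have covariance $\Lambda_T$, with the rest of the model unchanged. We assume that $\Lambda_T$ is bounded and does not depend on $p$. Write $R_k^T$ for the test risk minus $\sigma^2$. For $b>0$, define
$$\Delta(\gamma)=\sqrt{(1-\gamma)^2+b^2},\qquad \pi(\gamma)=\frac12\Big(1+\frac{1-\gamma}{\Delta(\gamma)}\Big).$$

> **Theorem 6** (Risk under latent shift). Let $\tau=0$.
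>
> (a) In a stationary family with $a>1/2$ or $C_0=I$, the risks $R_0^T,\dots,R_d^T$ are asymptotically flat.
>
> (b) Let $a<1/2$, $\eta\in(0,1/2]$ and $b,L>0$. There is an $\eta$-pool family with $d=2$, diagonal $\Lambda\to I$ and $\Lambda_T=\operatorname{diag}(L,1)$ such that, uniformly on $\Gamma$,
> $$R_0^T\to1,\qquad R_1\to\pi(\gamma),\qquad R_1^T\to\pi(\gamma)^2+\frac{Lb^2}{4\Delta(\gamma)^2}.$$

In part (b), the in-distribution limit decreases monotonically, but the shifted limit equals $(L+1)/4$ at $p=n$. For fixed $L$ and $b\to0$, it tends to $1$ for $\gamma<1$ and to $0$ for $\gamma>1$. A one-component method can therefore display what looks like an interpolation peak.

## 5. A worked example

**Setup.** Let $a<1/2$. Let $e_\pm$ be unit eigenvectors of $\left[\begin{smallmatrix}1&-b\\-b&-1\end{smallmatrix}\right]$ for the eigenvalues $\pm\sqrt{1+b^2}$. Use the two feature types $(\sqrt2e_\pm,1\pm\eta)$, and set
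$$\Lambda=\operatorname{diag}(1-\delta,1+\delta),\qquad \delta=\frac{\eta\,n^{-a}}{\sqrt{1+b^2}}.$$
This is the construction of Proposition 2 for
$$A(t)=\begin{bmatrix}t-1&-bt\\-bt&1-t\end{bmatrix}.\tag{2}$$

**Result.** Take $\theta$ proportional to $(1,1)$, as Gedon et al. do, and fix the label noise. Then
$$R_1(\gamma)\to\frac12+\frac{b}{2\sqrt{(1-\gamma)^2+b^2}}.$$
For $b=0.1$, the limit is about $0.60$ at $\gamma=0.5$, equals the null risk $1$ at $\gamma=1$, and is about $0.55$ at $\gamma=2$. No distribution shift is involved.

## 6. Related work

**Multiple descent.** Chen et al. (2021) prescribe any pattern of ascents and descents for overparameterized minimum-norm regression by choosing the law of each new feature. Their work motivates Theorem 4. Our features are identically distributed, our estimator is regularized, and we prescribe the values of the curve. Moisescu-Pareja & Dohmatob (2026) obtain multiple peaks in linear random-feature models from groups of data on separated scales. Lu & Li (2020) show that spectral initialization can undergo several phase transitions as the sampling ratio grows.

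**PCR analysis.** The model and the question come from Gedon et al. (2024). Green & Romanov (2024) derive exact limits for general covariances with bounded spectrum and fixed, distinct outliers. Kim et al. (2026) give finite-sample bounds and compare PCR with monotone spectral filters. These works evaluate or compare risks at given dimensions. We bound how much the risk can move as $p$ changes, and our examples have diverging spikes whose ratios tend to one.

**Weak factors and near ties.** Bai & Ng (2023) prove consistency of the estimated factor space for $a>0$ and asymptotic normality for $a>1/2$, assuming distinct limiting factor strengths. Our first threshold is the same as theirs. The effect of unequal noise levels on PCA is well known (Hong et al., 2018; Zhang et al., 2022). So is the role of eigenvalue gaps of order $n^{-1/2}$ (Paindaveine et al., 2020). To our knowledge, the sequence of thresholds and the sharp variation bound are new.

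**Techniques.** We use the effective matrix of classical perturbation theory (des Cloizeaux, 1960; Kato, 1966) and the block elimination of Paul (2007). The degree $d(d-1)$ is familiar from counting complex level crossings (Shapiro & Zarembo, 2017). The auxiliary factors in Theorem 4 act like the perturbation gadgets of Kempe et al. (2006).

## 7. Conclusion

**Guide to choosing $k$.** With weak factors, a cutoff inside a cluster of nearly tied spikes can make the risk very sensitive to the number of features. Keeping all $d$ factors removes the effect at a cost of $\tau d$.

**Summary.** For stationary Gaussian factor models and $k\le d$, the absence of double descent extends to every bounded noise covariance when $a>1/2$. It fails for every $a<1/2$. Away from the thresholds, the largest possible joint variation is exactly $\lfloor1/(2a)\rfloor\,d(d-1)/2$.

**Limitations and future work.** When $1/(2a)$ is an integer, we do not know whether the upper bound is sharp. The best constant for a single $k$ is also open for $d>2$. Our examples are worst cases and may need very large $n$. They use unstandardized features. A rotation of the feature space equalizes all feature variances and preserves both the risk and stationarity, but the features are then no longer independent draws. We do not treat bounded spikes or growing $d$.

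## A. Proofs

We first reduce PCR to a $d\times d$ problem. We then take the results in the order of the main text, recalling each claim before proving it.

### A.1. Reduction to the latent space

Put $u=r^{-2}$, $m_j=W^\top C_0^jW$ and $\Sigma=W\Lambda W^\top+uC_0$. The feature covariance is $r^2\Sigma$. This subsection concerns an arbitrary sequence $\gamma_n\in\Gamma$, so its conclusions are uniform on $\Gamma$. Condition 3 of Definition 1 is not used.

**Lemma A.1** (Effective matrix). For small $u$, the top $d$-dimensional eigenspace of $\Sigma$ has an orthonormal basis $U=W+O(u)$ such that, for every fixed $q\ge0$,
$$H:=U^\top\Sigma U=\Lambda+\sum_{j=1}^qu^jh_j(\Lambda,m_1,\dots,m_j)+O(u^{q+1}).$$
The maps $h_j$ are smooth, have symmetric values and do not depend on $n$ or $p$. They send scalar matrices to scalar matrices. Moreover, $h_j$ is the sum of a function of $\Lambda,m_1,\dots,m_{j-1}$ and a linear term $\mathcal L_j(\Lambda)[m_j]$, where $\mathcal L_j(I)$ is the identity map.

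*Proof.* Integrate over the circle with diameter $[1/(2K),K+1]$. On this circle,
$$\mathcal R=(\zeta-W\Lambda W^\top)^{-1}=\zeta^{-1}I+W\big[(\zeta-\Lambda)^{-1}-\zeta^{-1}I\big]W^\top$$
has norm at most $2K$. Therefore $(\zeta-\Sigma)^{-1}=\sum_ju^j\mathcal R(C_0\mathcal R)^j$ for complex $|u|\le1/(4K^2)$. For $l=0,1$, define
$$J_l(u)=\frac1{2\pi\mathrm i}\oint\zeta^l\,W^\top(\zeta-\Sigma)^{-1}W\,d\zeta .$$
Then $J_0(0)=I$ and $J_1(0)=\Lambda$.

For small $u>0$, let $Q=WW^\top+O(u)$ project onto the top eigenspace. We have $J_0=W^\top QW$ and $J_1=W^\top\Sigma QW$. Take $U=QWJ_0^{-1/2}$, so that $H=J_0^{-1/2}J_1J_0^{-1/2}$. This expression is analytic and bounded on a disc in $u$, with radius and bound depending only on $K$. Cauchy's estimate gives the remainder.

Use $\mathcal RW=W(\zeta-\Lambda)^{-1}$ and expand the inner factors of $W^\top\mathcal R(C_0\mathcal R)^jW$. The result is a sum of products of $m_1,\dots,m_j$ and functions of $\Lambda$, and this sum is invariant under reversing the products. This gives the stated smoothness, symmetry and behaviour on scalars.

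The only product containing $m_j$ is $\zeta^{1-j}(\zeta-\Lambda)^{-1}m_j(\zeta-\Lambda)^{-1}$. At $\Lambda=I$, it contributes $(l+1-j)m_j$ to the coefficient of $u^j$ in $J_l$. Its contribution to $h_j$ is therefore $(2-j)m_j-(1-j)m_j=m_j$. □

**Lemma A.2** (Sampling noise separates eigenvalues). For any deterministic symmetric matrices $F=F_n$, we have $1/\operatorname{gap}(F+\Xi)=O_P(\sqrt n)$.

*Proof.* Let $\alpha_i$ be the eigenvalues of $\sqrt nF$. Write $\operatorname{Disc}$ for the product of the squared eigenvalue differences. For symmetric $Y$, set
$$D_n(Y)=\frac{\operatorname{Disc}(\sqrt nF+Y)}{\prod_{i<j}(1+\alpha_i-\alpha_j)^2}.$$
This is a polynomial of degree at most $d(d-1)$. Weyl's inequality gives
$$0\le D_n(Y)\le(1+2\|Y\|)^{d(d-1)}\min\{1,\operatorname{gap}(\sqrt nF+Y)^2\}.\tag{A-1}$$
Taking $Y=\operatorname{diag}(d-1,\dots,0)$ in an eigenbasis of $F$ gives $D_n(Y)\ge1$.

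Thus every subsequence has a further subsequence on which $D_n$ converges to a nonzero polynomial $D$ and $\Lambda$ converges. Along it, $\sqrt n\,\Xi$ converges in law to a nondegenerate Gaussian symmetric matrix $Y_\infty$. Hence $D_n(\sqrt n\,\Xi)$ converges in law to $D(Y_\infty)$, which is positive almost surely. It follows that $1/D_n(\sqrt n\,\Xi)$ is tight, and (A-1) gives the claim. □

**Lemma A.3** (Risk formula). Let $F$ be deterministic and symmetric, with $F-H=o(n^{-1/2})$. For $0\le k\le d$,
$$R_k=\mathbb E\,T_k(F+\Xi)+\tau k+o(1).$$
If $\tau=0$, then also $R_k^T=\mathbb E\|\Lambda_T^{1/2}\Pi_k(F+\Xi)\theta\|^2+o(1)$.

*Proof.* **Sample eigenvectors.** Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Then $XU=rGH^{1/2}$, where $G$ is standard Gaussian and independent of $Y=XU_\perp/(r\sqrt n)$. The rows of $XU_\perp$ have covariance at most $KI$. The usual Gaussian norm bound shows that $N=YY^\top$ has norm $O_P(u)$.

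In this basis, the upper left block of $X^\top X/(nr^2)$ is
$$S=H^{1/2}G^\top GH^{1/2}/n=F+\Xi+o_P(n^{-1/2}),$$
because $H=\Lambda+o(1)$. The other blocks are $o_P(1)$. The top $d$ eigenvalues therefore satisfy $\mu_i=\lambda_i(\Lambda)+o_P(1)$.

Write their unit eigenvectors as $\hat v_i=Uf_i+U_\perp f_i'$. The lower block of the eigenvalue equation gives
$$f_i'=(\mu_i-Y^\top Y)^{-1}Y^\top GH^{1/2}f_i/\sqrt n=o_P(1).$$
Substituting into the upper block yields
$$\mu_if_i=n^{-1}H^{1/2}G^\top(I-N/\mu_i)^{-1}GH^{1/2}f_i.\tag{A-2}$$

For a traceless symmetric matrix $Z$, we have
$$\mathbb E\|G^\top ZG/n\|_F^2=d(d+1)\|Z\|_F^2/n^2\le d(d+1)\|Z\|^2/n.$$
Apply this conditionally on $N$ to $Z=N^j-n^{-1}\operatorname{Tr}(N^j)I$, and sum over $j\ge1$. With $\psi(\mu)=n^{-1}\operatorname{Tr}(I-N/\mu)^{-1}$, we obtain on the event $\|N\|\le1/(4K)$
$$\mathbb E\Big[\sup_{\mu\ge1/(2K)}\big\|n^{-1}G^\top\big[(I-N/\mu)^{-1}-\psi(\mu)I\big]G\big\|\ \Big|\ N\Big]\le\frac{4K(d+1)\|N\|}{\sqrt n}.$$
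Since $\psi\ge1$, equation (A-2) becomes
$$(F+\Xi)f_i=\rho_if_i+o_P(n^{-1/2}),\qquad\rho_i=\mu_i/\psi(\mu_i).$$
The function $\psi$ is nonincreasing, so $\rho_1\ge\dots\ge\rho_d$.

By Lemma A.2, the residual is negligible compared with $\operatorname{gap}(F+\Xi)$. Expand $f_i$ in the eigenvectors $\omega_l$ of $F+\Xi$. It follows that $\rho_i$ lies within a negligible fraction of the gap from one eigenvalue. Up to sign, $f_i$ lies within $o_P(1)$ of the corresponding eigenvector.

The $f_i$ are asymptotically orthonormal, so this assignment is a bijection with probability tending to one. It preserves order because the $\rho_i$ are ordered. Choosing signs, we conclude that
$$\hat v_i=W\omega_i+o_P(1),\qquad i\le d.\tag{A-3}$$

**Bias and variance.** Given the training data, the test loss minus $\sigma^2$ is
$$\|\Lambda_T^{1/2}(\theta-rW^\top\hat\beta_k)\|^2+\hat\beta_k^\top C_0\hat\beta_k.$$
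Let $E$ be the feature noise matrix, $\boldsymbol\nu$ the label noise vector and $\hat u_i$ the left singular vectors of $X$. We have $\mathbf y=XW\theta/r-EW\theta/r+\boldsymbol\nu$ and $\|EW\theta\|/(r\sqrt n)=o_P(1)$. Therefore
$$r\hat\beta_k=\sum_{i\le k}\hat v_i\Big(\hat v_i^\top W\theta+\frac{\hat u_i^\top\boldsymbol\nu}{\sqrt{n\mu_i}}\Big)+o_P(1),$$
with a remainder that does not involve $\boldsymbol\nu$. By (A-3) and $r\to\infty$, the loss averaged over $\boldsymbol\nu$ equals
$$\|\Lambda_T^{1/2}\Pi_k(F+\Xi)\theta\|^2+\tau\sum_{i\le k}\frac{\omega_i^\top\Lambda_T\omega_i}{\mu_i}+o_P(1).$$

Now suppose $\Lambda_T=\Lambda$. Since $F+\Xi=\Lambda+o_P(1)$, each ratio in the sum tends to one, and $\Pi_k(F+\Xi)$ commutes with $\Lambda^{1/2}$ up to $o_P(1)$. The expression is then $T_k(F+\Xi)+\tau k+o_P(1)$.

**Expectations.** The averaged loss is at most a constant times
$$1+\big(\|\mathbf y-\boldsymbol\nu\|^2/n+d\sigma^2/n\big)/\mu_d.$$
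Here $\|\mathbf y-\boldsymbol\nu\|^2\sim\chi_n^2$. By interlacing, $1/\mu_d\le2Kn\operatorname{Tr}(G^\top G)^{-1}$ for large $n$. Each diagonal entry of $(G^\top G)^{-1}$ has law $1/\chi^2_{n-d+1}$. The averaged loss is thus bounded in $L^2$ for large $n$, and we may take expectations. □

### A.2. Upper bound

**Lemma A.4** (Variation of the tails). Let $A(t)$ have degree at most $s$ and simple spectrum at $t_0<\dots<t_J$. Then
$$\sum_j\max_k\big|T_k(A(t_j))-T_k(A(t_{j-1}))\big|\le s\,d(d-1)/2.$$

*Proof.* By generic simplicity and continuity, we may assume that the spectrum is simple for all real $t$. The weights $w_i(t)$ are then analytic.

Let $\chi$ be the characteristic polynomial of $A$. Since $\operatorname{adj}(\lambda_i-A)=\chi'(\lambda_i)\omega_i\omega_i^\top$,
$$P_c(A):=\prod_i\big[\phi^\top\operatorname{adj}(\lambda_i-A)\phi-c\chi'(\lambda_i)\big]=\prod_i\chi'(\lambda_i)\prod_i(w_i-c).$$
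The defining product is symmetric in the $\lambda_i$, so $P_c$ is a polynomial in the entries of $A$. It is homogeneous of degree $d(d-1)$.

For $c\notin\{w_i(t_0)\}_i$, the polynomial $P_c(A(t))$ is nonzero and has degree at most $s\,d(d-1)$. A point at which $l$ weights equal $c$ is a zero of multiplicity at least $l$. Hence at most $s\,d(d-1)$ pairs $(i,t)$ satisfy $w_i(t)=c$.

By the intermediate value theorem, $c$ lies strictly between $w_i(t_{j-1})$ and $w_i(t_j)$ for at most that many pairs $(i,j)$. Integration over $c\in[0,1]$ gives
$$\sum_{i,j}|w_i(t_j)-w_i(t_{j-1})|\le s\,d(d-1).$$
The weights sum to one, so the change in any tail is at most half the sum of their absolute changes. □

**Theorem 1.** The claim is the bound $s\,d(d-1)/2$ on the variation, with flatness for $a>1/2$.

*Proof.* With $t=n/p$, we have $u=n^{-a}t$. Define
$$F_n(t)=\Lambda+\sum_{j=1}^sn^{-aj}t^j\,h_j(\Lambda,M_1,\dots,M_j).$$
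Lemma A.1 and stationarity give
$$F_n(t)-H=O\big(n^{-a-1/2}\log n+n^{-a(s+1)}\big)=o(n^{-1/2}).$$
Lemma A.3 now proves (1).

For $n\ge d$, the matrix $\Xi$ has a density, so $F_n(t)+\Xi$ almost surely has simple spectrum at the grid points. Apply Lemma A.4 for each value of $\Xi$ and take expectations. This bounds $V_n$. If $a>1/2$, then $F_n=\Lambda$, and (1) gives flatness.

For tuned PCR, write $R_k=b_k+\sigma^2c_k$. Here $b_k\ge0$ is the risk without label noise, and $c_k=\mathbb E\sum_{i\le k}\hat v_i^\top\Sigma\hat v_i/(n\mu_i)$ is nondecreasing in $k$. Lemma A.3 with $\sigma=0$ gives $b_d\to0$. For $k>d$, we have $R_k\ge R_d-b_d$. Hence, uniformly on $\Gamma$,
$$R_*=\min_{k\le d}R_k+o(1).\tag{A-4}$$
The change in this minimum is at most the largest change in its terms, which proves the remaining claims. □

### A.3. Lower bounds

**Proposition 2.** Given $A(t)=\sum_{j=0}^qA_jt^j$ with $qa<1/2$, we seek a pool family with limiting risks $T_k(A(1/\gamma))+\tau k$.

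*Proof.* Fix distinct $v_0,\dots,v_q\in[1-\eta,1+\eta]$, and let $\bar m_j$ be the average of their $j$th powers. For a small constant $c>0$, set $\delta=cn^{-aq}$ and
$$\Lambda=I+\delta A_0,\qquad M_0=I,\qquad M_j=\bar m_jI+\delta n^{aj}A_j\quad(1\le j\le q).$$

Solve the Vandermonde system $\sum_iv_i^jB_i=M_j$, $0\le j\le q$, for symmetric matrices $B_i$. At $c=0$, the solution is $B_i=I/(q+1)$. Since $\delta n^{aj}\le c$, a sufficiently small $c$ makes all $B_i$ positive semidefinite for all $n$.

With $e_l$ the standard basis vectors, use the list of pairs
$$\big(\sqrt{(q+1)d}\;B_i^{1/2}e_l,\ v_i\big),\qquad0\le i\le q,\quad1\le l\le d.$$
Its average of $v^j\ell\ell^\top$ is $M_j$. Put $\theta=\Lambda^{-1/2}\phi$, and take any $\sigma$ with $\sigma^2/n\to\tau$.

The structure of $h_j$ in Lemma A.1 gives, for some scalars $\kappa_j$,
$$h_j(\Lambda,M_1,\dots,M_j)=\kappa_jI+\delta n^{aj}\big(A_j+O(\delta)\big)+O(\delta n^{a(j-1)}).$$
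Multiply by $u^j=n^{-aj}t^j$ and sum over $j\le q$. The remaining errors in $H$ are $O(n^{-a(q+1)}+n^{-a-1/2}\log n)=o(\delta)$. Also $\Xi=o_P(\delta)$, because $qa<1/2$. Consequently, for a scalar $\kappa$,
$$H+\Xi=\kappa I+\delta\big(A(t)+o_P(1)\big).$$
The spectral projectors therefore converge in probability to those of $A(t)$. Lemma A.3 with $F=H$ and bounded convergence complete the proof. For $\tau=0$ and fixed $\Lambda_T$, they also give
$$R_k^T\to\big\|\Lambda_T^{1/2}\Pi_k(A(1/\gamma))\phi\big\|^2.\tag{A-5}$$
□

For the next two lemmas, fix $\varepsilon\in(0,1/2)$. For a pencil $B(x)$, call $(x,\lambda)$ *heavy* if $\lambda$ is a simple eigenvalue of $B(x)$ with weight above $1-\varepsilon$. Its *position* is one plus the number of larger eigenvalues. Each $x$ has at most one heavy eigenvalue. Heaviness and position persist under small perturbations.

**Lemma A.5** (Most changes of position). For every $m\ge2$, there are an $m\times m$ pencil and a unit vector $\phi$ with the following properties.

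1. There are $m(m-1)/2+1$ increasing values of $x$ with heavy eigenvalues, and consecutive positions differ.
2. Some line is tangent to an eigenvalue branch at a heavy point of nonzero curvature. It crosses branches transversally at $m-2$ further heavy points.

*Proof.* For $m=2$, take $B(x)=\left[\begin{smallmatrix}0&1\\1&x\end{smallmatrix}\right]$ and $\phi=e_1$. For large $|x|$, the eigenvalue near zero is heavy, and its position depends on the sign of $x$. The branches form a hyperbola, so property 2 also holds.

Suppose $B$ works for $m$. Translate its tangent slightly to obtain a secant $\lambda=L_1(x)$ with two transversal heavy crossings near the tangency. This secant has $m$ transversal heavy crossings in total. It has no other crossings, because $\det(L_1(x)-B(x))$ is a nonzero polynomial of degree at most $m$.

Let $P$ be one of the two nearby crossings, and let $\lambda=L_2(x)$ be the tangent at $P$. For a small enough translation, the curvature at $P$ is nonzero and $L_2$ has $m-2$ further transversal heavy crossings. These are not on $L_1$, since the two lines meet only at $P$. Define
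$$B_g(x)=\begin{bmatrix}B(x)&g\phi\\g\phi^\top&L_1(x)\end{bmatrix},$$
with the unit vector $(\phi,0)$.

**Property 1.** Move the listed values of $x$ slightly, if necessary, so that they avoid the crossings of $L_1$. Then insert a close pair of values around each crossing. For $B$, this does not reduce the number of position changes, and none occurs within an inserted pair.

A heavy eigenvalue of position $i$ in $B(x)$ has position $i+\mathbf 1\{i>j\}$ in $B_0(x)$, where $j$ counts the eigenvalues of $B(x)$ above $L_1(x)$. Within each inserted pair, the indicator changes. Between all other consecutive values, $j$ is constant and the map $i\mapsto i+\mathbf 1\{i>j\}$ is injective.

Thus $B_0$ has at least $m(m-1)/2+m=m(m+1)/2$ changes. They persist for small $g$. Discarding superfluous values gives property 1.

**Property 2.** Near $P$, the function
$$f=\frac{\det(\lambda-B)}{\phi^\top\operatorname{adj}(\lambda-B)\phi}$$
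is analytic, with nonzero denominator. The corresponding function for $B_g$ is $f_g=f-g^2/(\lambda-L_1)$. Near $P$ and off $L_1$, a simple zero of $f_g$ in $\lambda$ is a simple eigenvalue of $B_g$ with weight $1/\partial_\lambda f_g$.

Use the coordinates $\xi=x-x_P$ and $y=\lambda-L_2(x)$. Then
$$f=\alpha(\xi,y)\big(y-\kappa\xi^2+O(\xi^3)\big),\qquad\lambda-L_1=y+b\xi.$$
Here $\kappa,b\ne0$, the function $\alpha$ is analytic, and $\alpha_0=\alpha(0,0)$ is the reciprocal of the weight at $P$.

Set $g^2=h^3$, $\xi=hX$ and $y=h^2Y$. As $h\downarrow0$,
$$h^{-2}f_g\to\alpha_0(Y-\kappa X^2)-\frac1{bX},$$
with all derivatives, on compact sets where $X\ne0$. In particular, $\partial_\lambda f_g\to\alpha_0$. By the implicit function theorem, $B_g$ has heavy branches converging in $C^2$ on such sets to
$$Y=\kappa X^2+\frac1{\alpha_0bX}.$$

The intersections of this curve with its tangent at $X_0\ne0$ solve a cubic. Its roots are $X_0$, $X_0$ and $X_1=-1/(\alpha_0b\kappa X_0^2)$. Choose $X_0$ with $X_1\ne X_0$. The curvature at $X_0$ is then nonzero, and the crossing at $X_1$ is transversal.

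For small $h$, the tangent to the actual branch at $X_0$ has the same two properties. In the original coordinates, this tangent converges to $L_2$. It therefore also retains the $m-2$ distant crossings, giving $m-1$ in total. □

**Lemma A.6** (Changes across one cutoff). For $1\le j\le m$, there are a $2m\times2m$ pencil, a unit vector $\phi$, and $m(m+1)/2+1$ increasing values of $x$ with heavy eigenvalues whose positions alternate between $2j-1$ and $2j$.

*Proof.* For a small $\rho\ne0$, let
$$B(x)=\operatorname{diag}(ix+\rho i^2)_{i=1}^m+\mathbf 1\mathbf 1^\top,\qquad L_i=\lambda-ix-\rho i^2.$$
Its characteristic polynomial is $\chi=\prod_iL_i-\sum_i\prod_{l\ne i}L_l$.

**Irreducibility.** At $\rho=0$, $\chi$ is a difference of coprime homogeneous polynomials of degrees $m$ and $m-1$. The difference between highest and lowest degree is additive under multiplication. In any factorization, one factor is therefore homogeneous. It divides both parts and must be constant.

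So $\chi$ is irreducible in $\mathbb R[x,\lambda]$ at $\rho=0$. It remains so for small $\rho$. Otherwise, normalized factors of fixed positive degrees would converge along a subsequence to a nontrivial factorization at $\rho=0$.

**Linear independence.** Choose an open interval on which the numbers $ix+\rho i^2$ are distinct. There, the $j$th eigenvalue $\lambda(x)$ is simple by strict interlacing. It has the eigenvector $v=(1/L_i)_i$, and $\sum_iv_i=1$.

We claim that the $m(m+1)/2+1$ functions $v_iv_l$, for $i\le l$, and $x\|v\|^2$ are linearly independent on every open subinterval. Suppose $v^\top(D+cxI)v=0$ on one, with $D$ symmetric. Substituting $v_i^2=v_i-\sum_{l\ne i}v_iv_l$ gives
$$\sum_i\frac{D_{ii}+cx}{L_i}+\sum_{i<l}\frac{2D_{il}-D_{ii}-D_{ll}-2cx}{L_iL_l}=0\tag{A-6}$$
along the branch.

Multiplication by $\prod_iL_i$ gives a polynomial of degree below $m$ in $\lambda$. If it were nonzero, it would be coprime to $\chi$ over $\mathbb R(x)$. The two could then share a root for only finitely many $x$. Hence (A-6) holds identically in $(x,\lambda)$.

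The coefficient of $1/\lambda$ at infinity gives $c=0$. Scaling $(x,\lambda)$ to infinity then gives $\sum_iD_{ii}/(\lambda-ix)=0$, so every $D_{ii}$ vanishes. Finally, evaluate the polynomial at the point where $L_i=L_l=0$. No third factor vanishes there, because $\lambda-ix-\rho i^2$ is quadratic in $i$. Thus $D_{il}=0$, proving the claim.

**Two competing blocks.** Shrink the interval so that $v/\|v\|$ has squared overlap above $1-\varepsilon$ with a fixed unit vector $\phi_0$. By linear independence, there are $m(m+1)/2+1$ points at which the evaluation matrix of our functions is invertible. Choose $D$ and $c$ so that $v^\top(D+cxI)v$ alternates in sign at these points. Take
$$B(x)\oplus\big(B(x)+h(D+cxI)\big),\qquad\phi=(\phi_0,0).$$
For small $h>0$, the $j$th eigenvalues of the two blocks occupy positions $2j-1$ and $2j$. Their difference is $h\,v^\top(D+cxI)v/\|v\|^2+O(h^2)$, so their order alternates. The one from the first block is heavy. □

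**Theorem 3.** We must attain the joint variation bound and give $s\max\{1,d(d-2)/8\}$ swings for each $k<d$.

*Proof.* For (a), use Lemma A.5 with $m=d$. A change of position changes some tail by at least $1-2\varepsilon$.

For (b), use Lemma A.6 as follows.

- If $k$ is odd, take $m=\lfloor d/2\rfloor$ and $j=(k+1)/2$.
- If $k$ is even, take $m=\lfloor(d-1)/2\rfloor$ and $j=k/2$, and append one very large diagonal entry.

Fill any remaining dimension with a very negative diagonal entry, and extend $\phi$ by zeros. The heavy position now alternates between $k$ and $k+1$. There are $m(m+1)/2\ge\max\{1,d(d-2)/8\}$ changes, and $T_k$ is alternately below $\varepsilon$ and above $1-\varepsilon$.

In both cases, perturb the pencil so that its spectrum is simple everywhere. Let $x_0<\dots<x_N$ be the listed values. Substitute for $x$ an affinely rescaled Chebyshev polynomial of degree $s$ that sweeps $[x_0,x_N]$ exactly $s$ times as $t$ runs through $[1/\gamma_+,1/\gamma_-]$. This multiplies the number of changes by $s$. Since $1/(2a)$ is not an integer, $sa<1/2$, and Proposition 2 applies. □

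**Theorem 4.** We must approximate a continuous $g:\Gamma\to[0,1]$, first for $1\le k\le k_0$ and then with optimal tuning.

*Proof.* Put $m=k_0+1$ and write $g$ for $g(1/t)$. In $\mathbb R^m$, define
$$\omega_+=\sqrt{1-g}\,e_1+\sqrt g\,e_2,\qquad\omega_-=\sqrt g\,e_1-\sqrt{1-g}\,e_2,\qquad\Phi(t)=\omega_+\omega_+^\top-\omega_-\omega_-^\top.$$
The first and last eigenvalues of $\Phi$ are at distance at least one from all others. For $\phi=e_1$, their weights are $1-g$ and $g$.

The functions $1/(c-t)$ with $c>1/\gamma_-$ span a dense subspace of $C[1/\gamma_+,1/\gamma_-]$. Indeed, differentiation in $c$ shows that the closed span contains all their positive powers, so the Stone–Weierstrass theorem applies. We can thus approximate $\Phi$ uniformly by a finite sum $\Psi(t)=\sum_iP_i/(c_i-t)$ with symmetric $P_i$. Adding multiples of $I$ makes every $P_i$ positive semidefinite without changing the eigenvectors or eigenvalue differences of $\Psi$.

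Let $Z=[P_1^{1/2},P_2^{1/2},\dots]$ and $D(t)=\bigoplus_i(c_i-t)I_m$, so that $\Psi=ZD^{-1}Z^\top$. For large $\zeta$, consider the pencil
$$A(t)=\begin{bmatrix}0&\zeta Z\\\zeta Z^\top&-\zeta^2D(t)\end{bmatrix},$$
and let $d$ be its size. Its quadratic form at $(f,f')$ is
$$f^\top\Psi f-\big\|D^{1/2}(\zeta f'-D^{-1}Z^\top f)\big\|^2.$$
Since $\Psi\succeq0$, the min–max principle gives $0\le\lambda_i(A)=\lambda_i(\Psi)+O(\zeta^{-2})$ for $i\le m$. By interlacing, the other eigenvalues tend to $-\infty$.

For a unit eigenvector belonging to one of the top $m$ eigenvalues, the block equations give
$$f'=\zeta(\lambda+\zeta^2D)^{-1}Z^\top f=O(\zeta^{-1}),\qquad\Psi f=\lambda f+O(\zeta^{-2}).$$
These estimates are uniform in $t$. With a good enough approximation of $\Phi$ and large $\zeta$, the first and $m$th eigenvalues of $A$ are isolated, and
$$\sup_t|w_1(A)-(1-g)|<\varepsilon/2,\qquad\sup_t|w_m(A)-g|<\varepsilon/2.$$
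A small perturbation makes the whole spectrum simple and preserves both inequalities.

For $1\le k\le k_0$, we have $w_m\le T_k\le1-w_1$, so $|T_k-g|<\varepsilon/2$. Proposition 2 with $q=1$ and $\tau=0$ proves (a).

For (b), take $\tau=\varepsilon/2$ and $k_0=\lceil1/\tau\rceil$. By (A-4), $R_*\to\min_{k\le d}(T_k+\tau k)$ uniformly. The term $k=1$ is at most $g+\varepsilon$. Terms with $1\le k\le k_0$ are at least $g$, and all others are at least $1\ge g$. □

### A.4. Baseline settings

**Proposition 5.** The claim is flatness for $k=d$, for white noise, and for separated factors.

*Proof.* The first statement follows from (1), since $T_d=0$. If $C_0=I$, then $H=\Lambda+uI$. The eigenvectors of $H+\Xi$ do not depend on $p$, so Lemma A.3 gives flatness.

Suppose $n^a\operatorname{gap}(\Lambda)\to\infty$. The case $a>1/2$ is covered by Theorem 1. If $a\le1/2$, then $H+\Xi=\Lambda+O_P(n^{-a})$, and this perturbation is negligible compared with the gap. Hence $R_k=T_k(\Lambda)+\tau k+o(1)$ uniformly. The claims for $R_*$ follow from (A-4). □

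### A.5. Covariate shift

**Theorem 6.** We must prove flatness for $a>1/2$ or white noise, and compute the peak for $a<1/2$.

*Proof.* In both cases of (a), Lemma A.3 gives $R_k^T=\mathbb E\|\Lambda_T^{1/2}\Pi_k(\Lambda+\Xi)\theta\|^2+o(1)$. The main term does not involve $p$.

For (b), apply Proposition 2 to the pencil (2) with $\phi=e_2$. Its constant coefficient is diagonal, so $\Lambda$ is diagonal. Also $R_0^T=\theta^\top\Lambda_T\theta\to1$. Direct calculation gives
$$\Pi_1\big(A(1/\gamma)\big)=\begin{bmatrix}1-\pi(\gamma)&b/(2\Delta(\gamma))\\b/(2\Delta(\gamma))&\pi(\gamma)\end{bmatrix}.$$
Proposition 2 and (A-5) yield the two stated limits. The same projector with $\phi=(1,1)^\top/\sqrt2$ gives the formula in Section 5. □
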